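# WHEN ALL SMOOTH FUNCTIONALS CAN BE ESTIMATED EFFICIENTLY: HIGH-DIMENSIONAL REGRESSION OVER SOLID CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-step inference in high-dimensional regression is usually justified by an initial estimator that converges faster than $n^{-1/4}$. We find what should replace this requirement when the $p$ coefficients lie in a bounded solid class, that is, a class closed under coordinatewise shrinkage and sign changes. The answer involves the estimation rate $r_n$ of the class and its squared detection radius $\tau_n$. Consider a smooth, well-conditioned M-estimation problem with sub-exponential scores, whose inverse Hessian is available as a function of the parameter to accuracy $o(n^{-1/4})$. We construct an efficient estimator of every functional of Hölder smoothness $\gamma\in[2,4]$, provided that $r_n^\gamma$ and $(\tau_n+n^{-1})\log^5(np)$ are $o(n^{-1/2})$. In linear and logistic regression with any well-conditioned sub-Gaussian design, $\tau_n+r_n^\gamma=o(n^{-1/2})$ is necessary. For a known Gaussian design this condition is also sufficient, with no logarithmic factor, and for every $\gamma\ge2$ in the linear model.

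**Key words and phrases:** High-dimensional regression, M-estimation, minimax lower bound, one-step estimator, smooth functional, undersmoothing.

## 1. Introduction

Penalized estimators are too biased for inference, and the standard remedy is to correct them by one Newton step. This was first done for individual coefficients (Zhang and Zhang (2014); van de Geer et al. (2014)). Wang et al. (2024) treat a high-dimensional regression as a semiparametric M-estimation problem. Their one-step regularized estimator (OSRE) applies to any smooth functional, such as the sum of squared coefficients. It requires both the parameter and the least favorable direction to be estimated at the rate $o(n^{-1/4})$. This leaves open the question behind their framework: in which high-dimensional models can all smooth functionals be estimated as in a parametric model?

Partial answers come from three directions. For linear functionals, sharp conditions are known under sparsity or approximate sparsity (Cai and Guo (2017); Javanmard and Montanari (2018); Bradic et al. (2019)). For detection or for the squared norm, rates are known over particular classes (Baraud (2002); Ingster and Suslina (2003); Collier, Comminges and Tsybakov (2017); Kotekal and Gao (2023)). Jia and Polyanskiy (2025) compare detection with estimation over convex orthosymmetric sets. For general smooth functionals, higher-order corrections are known to improve on the $n^{-1/4}$ rule (Ibragimov, Nemirovski and Khasminskii (1986); Nemirovski (2000); Robins et al. (2008); Koltchinskii and Zhilova (2021); Koltchinskii and Li (2023); Chang and Kuchibhotla (2026)). The general thresholds in this last line of work are expressed through dimension, effective rank or linear widths, which do not reflect the benefit of sparsity at unknown positions.

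In this study, we answer the question for every bounded solid class, assuming that the inverse Hessian can be estimated. Sparse vectors, coefficients decaying in an unknown order, Besov bodies and sparse collections of smooth groups all form solid classes. For functionals of smoothness $\gamma$, the criterion is

$$\tau_n+r_n^{\gamma}=o(n^{-1/2}),\tag{1.1}$$

where $\tau_n$ and $r_n$ depend only on the class. At $\gamma=2$, this is the $n^{-1/4}$ rule. Further smoothness helps until the term $\tau_n$ is reached, and no further.

The main contributions are as follows. In general M-estimation, under Conditions A.1–A.4 below with an inverse Hessian accurate to $o(n^{-1/4})$, criterion (1.1) is sufficient up to a logarithmic factor when $\gamma\le4$. In linear and logistic regression, it is necessary for every well-conditioned sub-Gaussian design. When the design is Gaussian and known, it is necessary and sufficient. The estimator evaluates a polarized one-step map at independent undersmoothed fits, which need a bias of order $o(n^{-1/4})$ but may converge arbitrarily slowly.

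Evaluating Taylor polynomials at independent estimators follows Koltchinskii and Li (2023). Combining undersmoothing with separate samples follows Newey and Robins (2018). What we add is that suitable undersmoothed fits exist under essentially the condition that every estimator must obey.

## 2. Method

### 2.1. General M-estimation setup

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ and empirical measure $\mathbb P_n$. The parameter $\beta^*$ maximizes $Pm(Z,\beta)$ over the Euclidean unit ball $\mathbb B$ of $\mathbb R^p$. Write $\dot m$ for the gradient in $\beta$, and $H=-P\nabla\dot m(Z,\beta^*)$. All objects may change with $n$. The vector $\beta_S$ agrees with $\beta$ on $S$ and is zero elsewhere.

Fix $\gamma\ge2$ and let $k=\lceil\gamma\rceil-1$. For a map on $\mathbb B$ with values in a normed space, $\|\cdot\|_\gamma$ is the smallest common bound on the operator norms of its derivatives of orders $0,\dots,k$ and on the $(\gamma-k)$-Hölder constant of its $k$th derivative. The target is $F(\beta^*)$, where $\|F\|_\gamma\le1$. For a fixed constant $K$, we assume the following.

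**A.1** $\beta^*$ belongs to a known compact set $\Theta\subset\mathbb B$ that is *solid*: if $\beta\in\Theta$ and $|\beta_j'|\le|\beta_j|$ for all $j$, then $\beta'\in\Theta$.

**A.2** $P\dot m(Z,\beta^*)=0$, $\|H^{-1}\|\le K$, and for all $\beta\in\mathbb B$,
$$K^{-1}\|\beta-\beta^*\|^2\le P\{m(Z,\beta^*)-m(Z,\beta)\}\le K\|\beta-\beta^*\|^2 .$$

**A.3** The score $\dot m(z,\beta)$ is $k$ times differentiable in $\beta$. For every unit vector $a$, the map $\beta\mapsto a^T\dot m(\cdot,\beta)\in L^2(P)$ has $\|\cdot\|_\gamma\le K$, and $a^T\dot m(Z,\beta)$ has sub-exponential norm at most $K$ for each $\beta\in\mathbb B$.

**A.4** From any fixed fraction of the sample, possibly with outside information, one can compute a matrix-valued function $\widehat\Omega$ with $\|\widehat\Omega\|_\gamma\le K$ and $\|\widehat\Omega(\beta^*)-H^{-1}\|=O_p(\eta_n)$ in operator norm.

**Range of $\gamma$.** The upper bounds assume $\gamma\le4$, except that every $\gamma\ge2$ is allowed when $\dot m$ is affine in $\beta$ and $\widehat\Omega$ is constant, as in least squares.

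Constants $c,C$ depend only on $K$ and $\gamma$. All probability bounds are uniform in $P$ and $F$.

**Remark 1.** With $\eta_n=o(n^{-1/4})$, Condition A.4 plays the role of the condition of Wang et al. (2024) on the least favorable direction, for all functionals at once. In linear and logistic regression with a known design law, $\eta_n=0$. In linear regression, it also holds when the precision matrix is sufficiently sparse (Cai, Liu and Luo (2011)) or enough unlabeled covariates are available.

The influence function of the OSRE is $\psi_F=\nabla F(\beta^*)^TH^{-1}\dot m(\cdot,\beta^*)$. The *remainder* of an estimator $\widehat\theta$ is

$$R(\widehat\theta)=\widehat\theta-F(\beta^*)-\mathbb P_n\psi_F .$$

We call $\widehat\theta$ *efficient* if $R(\widehat\theta)=o_p(n^{-1/2})$ uniformly over the model. When $m$ is a log-likelihood, $\psi_F$ is the efficient influence function of the unconstrained model.

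Two numbers describe $\Theta$. With $\beta,\beta'$ drawn independently from $\pi$, let

$$\tau_n=\sup\Big\{t:\ \text{some law }\pi\text{ on }\{\beta\in\Theta:\|\beta\|^2\ge t\}\text{ has }E\prod_{j=1}^p\cosh(n\beta_j\beta_j')\le2\Big\}.\tag{2.1}$$

This is the squared detection radius given by Ingster's chi-square method. Let $r_n$ be the supremum of those $r$ for which $\Theta$ contains at least $\max(3,e^{nr^2})$ points with pairwise distances in $[r,4r]$. This is the local-entropy estimation rate of Le Cam and Birgé (Birgé (1983)).

### 2.2. The screened one-step estimator

Split the sample into nearly equal folds $0,\dots,k+1$, with empirical measures $\mathbb P^{(l)}$. From fold $0$, compute $\widehat\Omega$, an initial estimator $\widehat\beta\in\mathbb B$ and a set of coordinates $\widehat S$. From folds $l=1,\dots,k$, compute

$$b^{(l)}=\widehat\beta+\widehat\Omega(\widehat\beta)\,\mathbb P^{(l)}\dot m(Z,\widehat\beta),\qquad u_l=b^{(l)}_{\widehat S}.\tag{2.2}$$

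Let $Q$ be the Taylor polynomial of $F$ of degree $k$ at $\widehat\beta$, and define the one-step map

$$\Lambda(z,\beta)=Q(\beta)+\nabla Q(\beta)^T\widehat\Omega(\beta)\dot m(z,\beta).$$

On the last fold, compute

$$\mathbb P^{(k+1)}\sum_{j=0}^k\frac1{j!\binom kj}\sum_{J\subset\{1,\dots,k\},\,|J|=j}\nabla^j\Lambda(Z,\widehat\beta)\big[u_l-\widehat\beta:\ l\in J\big].\tag{2.3}$$

The estimator $\widetilde\theta_n$ is the average of (2.3) over the cyclic rotations of the folds, weighted by the size of the last fold.

**Remark 2.** If every $u_l$ is replaced by $\widehat\beta$, then (2.3) is a cross-fitted OSRE, whose remainder involves $\|\widehat\beta-\beta^*\|^2$. In (2.3), this squared error is replaced by the root mean square of $\langle u_1-\beta^*,u_2-\beta^*\rangle$. The inner product of two independent errors can be far smaller than either squared error.

### 2.3. General asymptotic properties

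The first result makes no assumption on the class.

**Theorem 1.** *Suppose that Conditions* A.2–A.4 *hold, that $|\widehat S|=O_p(n)$, and that*
$$\|\widehat\beta-\beta^*\|=O_p(\rho_n),\qquad \|\beta^*_{\widehat S^c}\|^2+n^{-1}|\widehat S|^{1/2}=O_p(\kappa_n).$$
*Then $R(\widetilde\theta_n)=O_p(\kappa_n+\rho_n^\gamma+\eta_n^2+n^{-1})$.*

The second result supplies $\widehat\beta$ and $\widehat S$ for every solid class.

**Theorem 2.** *Suppose that Conditions* A.1–A.4 *hold and that $\bar\tau_n=(\tau_n+n^{-1})\log^5(np)$ is $O(n^{-1/2})$. There are choices of $\widehat\beta$ and $\widehat S$, not depending on $F$, for which*
$$R(\widetilde\theta_n)=O_p(\bar\tau_n+r_n^\gamma+\eta_n^2).$$

Proofs are given in Sections S1 and S2 of the Supplementary Material.

**Remark 3.** Suppose that this bound is $o(n^{-1/2})$ and that $P\psi_F^2$ is bounded away from zero. The plug-in influence function $\nabla F(\widehat\beta)^T\widehat\Omega(\widehat\beta)\dot m(\cdot,\widehat\beta)$ converges to $\psi_F$ in $L^2(P)$ and has bounded fourth moments. Its sample variance on another fold is therefore consistent. By Lyapunov's theorem, Wald intervals centered at $\widetilde\theta_n$ have uniformly correct asymptotic coverage.

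## 3. Examples

### 3.1. Example 1: linear and logistic regression

Let $Z=(X,Y)$. Suppose that the law of $X$ is known, that $a^TX$ has sub-Gaussian norm at most $K$ for every unit vector $a$, and that $\Sigma=EXX^T\succeq K^{-1}I$. We consider two models.

* **Linear:** $Y=X^T\beta^*+\varepsilon$, with independent $\varepsilon\sim N(0,\sigma^2)$, unknown $\sigma^2\in[1,2]$, and $m=-(Y-X^T\beta)^2/2$.
* **Logistic:** $P(Y=y\mid X)=\{1+y\tanh(X^T\beta^*/2)\}/2$ for $y=\pm1$, and $m$ is the log-likelihood.

In both models, $-P\nabla\dot m(Z,\beta)$ is a known smooth function of $\beta$, with eigenvalues bounded above and below on $\mathbb B$. Conditions A.2–A.4 hold with $\eta_n=0$, after enlarging $K$.

**Theorem 3.** *In either model, under Condition* A.1 *and for any $\gamma\ge2$, the following hold.*

(a) *For $F(\beta)=\|\beta\|^2$, every estimator satisfies*
$$\sup_PP\big\{|R(\widehat\theta)|\ge c\min(\tau_n,n^{-1/2})-C/n\big\}\ge c .$$
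*If $X\sim N(0,\Sigma)$, the minimum can be replaced by $\tau_n$.*

(b) *For each $n$, there is an $F$ with $\|F\|_\gamma\le1$ for which every estimator satisfies*
$$\sup_PP\{|R(\widehat\theta)|\ge cr_n^\gamma\}\ge c .$$

Thus (1.1) is necessary for every such design. For Gaussian designs, the logarithm in Theorem 2 can be removed.

**Theorem 4.** *Suppose that Condition* A.1 *holds and that $X\sim N(0,\Sigma)$ with $\Sigma$ known. Let $\gamma\ge2$ in the linear model, or $2\le\gamma\le4$ in the logistic model. If $\tau_n=O(n^{-1/2})$, there are choices of $\widehat\beta$ and $\widehat S$, not depending on $F$, for which*
$$R(\widetilde\theta_n)=O_p(\tau_n+r_n^\gamma+n^{-1}).$$
*For any sequence of classes satisfying Condition* A.1*, the following are equivalent:*

(i) *every sequence of functionals with $\|F\|_\gamma\le1$ has an efficient estimator;*

(ii) *$\tau_n+r_n^\gamma=o(n^{-1/2})$;*

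(iii) *$\|\beta^*\|^2$ has an efficient estimator and $r_n=o(n^{-1/(2\gamma)})$.*

*Moreover, every such sequence of functionals has a uniformly root-$n$ consistent estimator if and only if $\tau_n+r_n^\gamma=O(n^{-1/2})$.*

Proofs are given in Sections S3 and S4. By (iii), the first example of Wang et al. (2024) is the decisive one. Once the initial estimator is accurate enough for the Taylor expansion, no smooth functional is an obstacle unless the sum of squares is.

### 3.2. Example 2: decaying coefficients and additive structure

We evaluate the criterion in the models of Section 3.1. With random signs attached, a law in (2.1) gives a mixture of $N(\beta,I/n)$ within total variation $1/2$ of $N(0,I/n)$. Hence priors bound $\tau_n$ from below, and successful tests bound it from above. In particular, testing through an estimator gives $\tau_n\le C(r_n^2+n^{-1})$.

Wang et al. (2024) ask what happens when the coefficients decay but are not zero. Suppose that the $j$th largest absolute coefficient is at most $j^{-a}$, where $a>1/2$, and that $p=n^b$ with $b\ge2$. The thresholding rate is $r_n^2=n^{-1+1/(2a)+o(1)}$. Placing $n^{1/(2a)}$ coefficients of size $cn^{-1/2}$ at random positions shows that $\tau_n$ has the same exponent. All smooth functionals therefore have efficient estimators if $a>1$, whereas $\|\beta^*\|^2$ has none if $a<1$. Here the $n^{-1/4}$ rule gives the correct exponent, however smooth the functional.

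The conclusion changes for the coefficient class of a sparse additive model. Let $\beta\in\mathbb B$ consist of $q=n^b$ groups of $n$ coefficients. At most $s=n^a$ groups are nonzero, where $b>2a$, and each group satisfies $\sum_l l^{2\alpha}\beta_{jl}^2\le1$. As long as the exponents below are negative,

$$r_n^2=n^{a-2\alpha/(2\alpha+1)+o(1)},\qquad \tau_n=n^{a-4\alpha/(4\alpha+1)+o(1)} .$$

The first is the usual estimation rate (Raskutti, Wainwright and Yu (2012)). The second is the usual detection rate (Kotekal and Gao (2023)), and can be checked with $d=n^{2/(4\alpha+1)}$. For the upper bound, scan chi-square statistics over all choices of $s$ groups, using $d$ coefficients in each. For the lower bound, give $d$ coefficients in each of $s$ random groups the squared size $c/(n\sqrt d)$.

By Theorems 2 and 3, the critical sparsity exponent is

$$a^*=\min\Big\{\frac{4\alpha}{4\alpha+1}-\frac12,\ \frac{2\alpha}{2\alpha+1}-\frac1\gamma\Big\}.$$

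For $\alpha=1$, the $n^{-1/4}$ rule requires $a<1/6$. With $\gamma=3$, efficient estimation is possible for all $a<3/10$, and it fails for $a>3/10$.

## 4. Conclusion

Over a solid class, and with a sufficiently accurate inverse Hessian, efficient estimation of smooth functionals meets two obstacles. Signal that cannot be detected contributes $\tau_n$. Features of the functional that cannot be located contribute $r_n^\gamma$. These are the only obstacles, up to a logarithm under Conditions A.1–A.4, and exactly in the Gaussian-design models of Theorem 4.

Several limits remain. The constructions use knowledge of $\Theta$ and need not run in polynomial time. The selection rule in Theorem 4 comes from a minimax argument. We do not determine the weakest requirement on $\eta_n$. Finally, Condition A.3 covers additive structure with sub-Gaussian features, but not spline expansions of scalar covariates, whose linear combinations have heavier tails.

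## Supplementary Material

### S1. Proof of Theorem 1

It suffices to treat one rotation. Condition on fold $0$, and write $S=\widehat S$, $r=\|\widehat\beta-\beta^*\|$ and $\eta=\|\widehat\Omega(\beta^*)-H^{-1}\|$. Both $r$ and $\eta$ are bounded.

*Step 1: the undersmoothed fits.* We have $P\dot m(Z,\widehat\beta)=-H(\widehat\beta-\beta^*)+O(r^2)$ and $\|I-\widehat\Omega(\widehat\beta)H\|\le C(\eta+r)$. Hence $e=Eb^{(l)}-\beta^*$ satisfies $\|e\|\le C(\eta r+r^2)$. The term $r^2$ is absent when $\dot m$ is affine and $\widehat\Omega$ is constant. In either case,

$$\|e\|^2\le C(\eta^2+r^\gamma).\tag{S.1}$$

Let $\delta_l=u_l-\beta^*$ and $M_l=E\delta_l\delta_l^T$. The mean of $\delta_l$ is $\mu=e_S-\beta^*_{S^c}$. Its covariance has rank at most $|S|$ and operator norm at most $C/n$. Therefore

$$\|M_l\|_F\le w^2:=\|\mu\|^2+C|S|^{1/2}/n,\qquad \operatorname{tr}M_l\le v^2:=\|\mu\|^2+C|S|/n,$$

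and $v=O_p(1)$.

*Step 2: recentering.* Let $\mathcal T(z,\cdot)$ be the Taylor polynomial of $\Lambda(z,\cdot)$ of degree $k$ at $\widehat\beta$. The integrand $B(z)$ in (2.3) is symmetric in $u_1,\dots,u_k$, is affine in each of them, and equals $\mathcal T(z,u)$ when they all equal $u$. By polarization, these properties determine it. We may therefore expand around $\beta^*$ instead:

$$B=\sum_{j=0}^k\frac1{j!\binom kj}\sum_{|J|=j}D_j[\delta_l:l\in J],\qquad D_j=\nabla^j\mathcal T(\cdot,\beta^*).$$

Since $Q$ is a polynomial with bounded coefficients, $\|\Lambda\|_\gamma\le C$ as a map into $L^2(P)$. Taylor's theorem gives $\|D_j-\nabla^j\Lambda(\cdot,\beta^*)\|\le Cr^{\gamma-j}$ as $L^2(P)$-valued forms. Because $P\dot m(Z,\beta^*)=0$,

$$\nabla P\Lambda(Z,\beta^*)=\{I-\widehat\Omega(\beta^*)H\}^T\nabla Q(\beta^*).$$

Thus $\|PD_1\|\le C(\eta+r^{\gamma-1})$.

*Step 3: the population part.* Consider $P\{B-\Lambda(\cdot,\beta^*)\}$. The term $j=0$ is $O(r^\gamma)$. The term $j=1$ has root mean square at most $C(\eta+r^{\gamma-1})w$. For a matrix $A$ and $l\ne l'$, independence gives

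$$E(\delta_l^TA\delta_{l'})^2=\operatorname{tr}(AM_{l'}A^TM_l)\le\|A\|^2w^4 .$$

For $j\ge2$, apply this conditionally on all but two arguments. The $j$th term has root mean square at most $Cw^2v^{j-2}$.

*Step 4: the empirical part.* We have
$$\|B-\Lambda(\cdot,\beta^*)\|_{L^2(P)}\le Cr^\gamma+C\sum_{J\ne\emptyset}\prod_{l\in J}\|\delta_l\|.$$
Applying $\mathbb P^{(k+1)}-P$ to this difference gives a term with root mean square at most $Cn^{-1/2}\{r^\gamma+v(1+v)^k\}$. Finally,

$$\mathbb P^{(k+1)}\Lambda(Z,\beta^*)=F(\beta^*)+\mathbb P^{(k+1)}\psi_F+O_p\{r^\gamma+n^{-1/2}(r^{\gamma-1}+\eta)\}.$$

Now use $r^{2\gamma-2}\le Cr^\gamma$ and $vn^{-1/2}\le C(w^2+n^{-1})$. The total error is $O_p(w^2+r^\gamma+\eta^2+n^{-1})$, and (S.1) completes the proof. ∎

### S2. Proof of Theorem 2

**Lemma S1.** *Under Conditions* A.1–A.3*, any fixed fraction of the sample yields an estimator with $\|\widehat\beta-\beta^*\|=O_p(r_n+n^{-1/2})$.*

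*Proof.* This is the classical net argument. Let $r=r_n+2n^{-1/2}$, and maximize the empirical objective over a maximal $r$-separated subset of $\Theta$.

For $\rho\ge r$, a $\rho$-separated subset of $\Theta$ inside a ball of radius $2\rho$ has at most $e^{nr^2}$ points. Indeed, multiplying it by $r/\rho$ keeps it in $\Theta$. By iteration, at most $e^{jnr^2}$ net points lie within $2^jr$ of $\beta^*$.

By Conditions A.2 and A.3 and Bernstein's inequality, a point at distance $d\ge Cr$ from $\beta^*$ does at least as well as the nearest net point with probability at most $e^{-cnd^2}$. Summing over dyadic shells proves the claim. ∎

From here on, let $\Gamma=\sqrt n\,\Theta$, $T=n\tau_n+1$ and $L=\log(np)$. By (2.1),

$$E\prod_j\cosh(x_jx_j')>2\quad\text{for every law on }\{x\in\Gamma:\|x\|^2\ge T\}.\tag{S.2}$$

**Lemma S2.** *For some $\omega\le CTL^4$, there is a family $\mathcal S$ of at most $e^\omega$ sets with the following properties.*

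(a) *Each $x\in\Gamma$ has an $S\in\mathcal S$ with $\|x_{S^c}\|^2\le\omega$.*

(b) *Each $S\in\mathcal S$ is a disjoint union of sets $S_g$, $0\le g\le\log_2\omega$, with $|S_g|\le2^g\omega$. As $S$ varies, $S_g$ takes at most $\exp(2^{-g}\omega)$ values.*

*Proof.* The conditioning in Step 1 is a form of dependent random choice (Fox and Sudakov (2011)). For a set $D$ and a positive integer $\Delta$, put $\operatorname{pen}(D,\Delta)=(|D|\Delta)^{1/2}+\Delta$. Say that $(D,\Delta)$ *serves* $x$ if
$$\|x_D\|^2\ge\operatorname{pen}(D,\Delta)/(C_1L^2).$$

Round each $x_j^2\ge1/p$ down to a power of two, and set the other coordinates to zero. The rounded vector $\bar x\in\Gamma$ satisfies $\|x\|^2\le2\|\bar x\|^2+1$. There are at most $CL$ possible values per coordinate. Let $\bar\Gamma$ be the finite set of rounded vectors with squared norm at least $C_2TL$.

*Step 1: for every law on $\bar\Gamma$, some pair with $\Delta\ge C_3L$ serves a draw with probability at least $e^{-\Delta/2}$.* Here $C_3$ is a large constant, and $C_1$ is chosen after it.

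For large $C_2$, each vector has a level $\epsilon$ whose set $U=\{i:x_i^2=\epsilon\}$ satisfies $\epsilon|U|\ge T$. Some level has this property with probability at least $1/(CL)$. Condition on that event. If $\epsilon>1$, some $i$ belongs to $U$ with probability at least $1/p$, and $(\{i\},\lceil C_3L\rceil)$ works.

Suppose that $\epsilon\le1$. Write $\pi(J)=P(J\subset U)$ and $a_j=\epsilon^{2j}\sum_{|J|=j}\pi(J)^2$. By (S.2) and $\cosh\epsilon\le1+\epsilon^2$, we have $\sum_{j\ge1}a_j>1$. Let $j\ge1$ be the first index with $a_j>2^{-j}$, so that $a_{j-1}\le2^{1-j}$. With $q_J(i)=P(i\in U\setminus J\mid J\subset U)$,

$$ja_j=\sum_{|J|=j-1}\epsilon^{2(j-1)}\pi(J)^2\,\epsilon^2\|q_J\|^2 .$$

Sets with $\pi(J)<(4p)^{-j}$ contribute at most $16^{-j}$. Sets with $\epsilon^2\|q_J\|^2<j/4$ contribute at most $j2^{-j-1}$. Hence some $J$ has both $\pi(J)\ge(4p)^{-j}$ and $\epsilon^2\|q_J\|^2\ge j/4$.

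For some $d$, the $d$th largest entry $q$ of $q_J$ satisfies $dq^2\ge\|q_J\|^2/\log(ep)$. Thus $d\epsilon^2q^2\ge cj/L$, which implies $j\le CLd$ and $q\ge c(pL)^{-1/2}$. Let $D$ index the $d$ largest entries. Given $J\subset U$, the variable $|D\cap U|\le d$ has mean at least $dq$. With conditional probability at least $q/2$, therefore,

$$\|x_D\|^2\ge\epsilon dq/2\ge c(dj/L)^{1/2}.$$

The unconditional probability is at least $e^{-CjL}$. For $\Delta=\lceil C_3jL\rceil$, we have $\operatorname{pen}(D,\Delta)\le CL^{3/2}(dj)^{1/2}$. This proves Step 1.

*Step 2: a list of pairs.* Apply Step 1 to the uniform law on the vectors of $\bar\Gamma$ not yet served, record the pair, and repeat until none remain. A pair with value $\Delta$ removes a fraction of at least $e^{-\Delta/2}$. Since $\log|\bar\Gamma|\le p\log(CL)$, the list contains at most $e^\Delta$ pairs with value $\Delta$. Every $x\in\Gamma$ with $\|x\|^2=E_0:=2C_2TL+1$ is served by a listed pair.

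*Step 3: peeling.* If $\|x\|^2>E_0$, take a listed pair serving $E_0^{1/2}x/\|x\|$, set $x_D$ to zero, and repeat. Each step has $\operatorname{pen}\le C_1L^2E_0$ and multiplies $\|x\|^2$ by at most $\exp\{-\operatorname{pen}/(C_1L^2E_0)\}$. Initially $\|x\|^2\le n$. The process therefore stops with total penalty at most $\omega_0=C_1L^2E_0(1+\log n)$.

*Step 4: grouping.* Assign each pair used for $x$ to the least $g\ge0$ with $|D|\le4^g\Delta$. Then $\operatorname{pen}\ge2^{g-1}\Delta$. Within group $g$, the values $\Delta$ sum to at most $2^{1-g}\omega_0$, and the sizes sum to at most $2^{g+1}\omega_0$. A nonempty group has $2^g\le2\omega_0$.

There are at most $(2e)^t\le e^{2t}$ sequences of listed pairs whose values sum to at most $t$. Let $S_g$ be the union of the sets in group $g$, minus all sets in higher groups. It is determined by the groups $g'\ge g$, which admit at most $\exp(8\cdot2^{-g}\omega_0)$ configurations. Take $\omega=8\omega_0$, and let $\mathcal S$ consist of the resulting sets $\bigcup_gS_g$. ∎

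*Proof of Theorem 2.* Split fold $0$ into three parts. Compute $\widehat\Omega$ and the estimator of Lemma S1 from the first part, and condition on it. From the other parts, compute independent vectors $b,b'$ as in (2.2). Set

$$\widehat S=\arg\max_{S\in\mathcal S}\sum_{j\in S}b_jb_j' .$$

Then $|\widehat S|\le2\omega^2=O(n)$. Write $\sqrt n\,b=y+\zeta$ and $\sqrt n\,b'=y+\zeta'$, where $y=\sqrt n(\beta^*+e)$.

For $t=O(n)$, Bernstein's inequality bounds $|a^T\zeta|$ by a constant multiple of $t^{1/2}\|a\|$, except with probability $2e^{-t}$. If also $|D|=O(n)$, a net argument bounds $\|\zeta'_D\|$ by a constant multiple of $(|D|+t)^{1/2}$, except with the same probability. Conditioning on $\zeta'$, we bound $|\langle\zeta_D,\zeta'_D\rangle|$ by a constant multiple of $\{(|D|+t)t\}^{1/2}$, except with probability $4e^{-t}$.

Apply this to every possible $S_g$, with $t=(1+z)2^{-g}\omega$ and fixed $z\ge1$. The total exceptional probability is at most $Ce^{-z}$. Summing over $g$ gives

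$$\max_{S\in\mathcal S}|\langle\zeta_S,\zeta_S'\rangle|=O_p(L\omega).$$

Let $S^*$ be the set that Lemma S2(a) assigns to $\sqrt n\beta^*$. Since $|\mathcal S|\le e^\omega$, we have, uniformly in $S\in\mathcal S$,
$$|\langle y_S-y_{S^*},\zeta+\zeta'\rangle|=O_p(\omega^{1/2})\|y_S-y_{S^*}\|.$$
The definition of $\widehat S$ now gives

$$\|y_{\widehat S^c}\|^2\le\|y_{S^{*c}}\|^2+O_p(L\omega)+O_p(\omega^{1/2})\big(\|y_{\widehat S^c}\|+\|y_{S^{*c}}\|\big).$$

Hence $\|\beta^*_{\widehat S^c}\|^2=O_p(L\omega/n+\|e\|^2)$. Apply (S.1) and Theorem 1. ∎

### S3. Proof of Theorem 3

(a) Let $t=\min(\tau_n/2,n^{-1/2})$. We may assume that $nt$ exceeds a large constant, since otherwise the assertion is trivial.

Take a law from (2.1), shrink each vector to squared norm $t$, and attach independent random signs. The resulting law satisfies $Ee^{n\langle\beta,\beta'\rangle}\le2$. For every $j$,
$$0\le E(\beta^T\Sigma\beta')^j=\|(\Sigma^{1/2})^{\otimes j}E\beta^{\otimes j}\|^2\le\|\Sigma\|^jE\langle\beta,\beta'\rangle^j .$$
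After multiplying $\beta$ by a small constant $c_0$, we therefore have

$$E\exp(\kappa n\beta^T\Sigma\beta')\le2\qquad\text{for }|\kappa|\le1.\tag{S.3}$$

Compare the mixture over this law with $\beta^*=0$. Then $1+\chi^2=E\,\mathcal K(\beta,\beta')^n$, where $\mathcal K$ is the inner product of the one-observation likelihood ratios under the null.

In the linear model with $\sigma^2=1$, we have $\mathcal K=E\exp(X^T\beta\,X^T\beta')$. In the logistic model, $\mathcal K=1+E\tanh(X^T\beta/2)\tanh(X^T\beta'/2)$. Sub-Gaussianity gives $\mathcal K\le1+\kappa\beta^T\Sigma\beta'+Ct^2$, with $\kappa=1$ and $\kappa=1/4$, respectively. Since $nt^2\le1$, (S.3) yields $1+\chi^2\le C$. The two error probabilities of any test therefore sum to at least $c_1=1/(2C)$.

The values of $F$ under the two hypotheses differ by $c_0^2t$. The term $\mathbb P_n\psi_F$ vanishes under the null and has variance at most $Ct/n$ under each alternative. Because $nt$ is large, it exceeds $c_0^2t/4$ in absolute value with probability at most $c_1/2$. Thresholding $\widehat\theta$ at $c_0^2t/2$ shows that $|R(\widehat\theta)|\ge c_0^2t/4$ with probability at least $c_1/4$ under some $P$.

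For a Gaussian design, take $t=\tau_n/2$ instead. In the linear model, use $\sigma^2=2-\beta^T\Sigma\beta$ under both hypotheses. A Gaussian integral gives $\mathcal K=(1-\beta^T\Sigma\beta'/2)^{-1}$. In the logistic model, the Gaussian covariance identity gives $|\mathcal K-1|\le|\beta^T\Sigma\beta'|/4$. In both cases $\mathcal K\le\exp|\beta^T\Sigma\beta'|$, so $1+\chi^2\le4$ by (S.3). The rest of the argument is unchanged.

(b) We adapt the bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021). Take a set from the definition of $r_n$ with $r\ge r_n/2$, and multiply it by a small constant $c_0$. This gives $\beta_1,\dots,\beta_M\in\Theta$, with $M\ge3$, whose $n$-sample Kullback–Leibler divergences are at most $Cc_0^2nr^2\le0.1\log M$.

Let $J$ be uniform on $\{1,\dots,M\}$, and let $J'$ be a draw from its posterior. Fano's inequality gives $P(J'=J)\le0.1+\log2/\log3<3/4$. Averaging over random labels produces $\omega\in\{\pm1\}^M$ with $P(\omega_J\ne\omega_{J'})\ge1/8$. If $q$ is the posterior probability of $\omega_J=1$, then $E\min(q,1-q)\ge Eq(1-q)\ge1/16$. Thus every guess of $\omega_J$ fails with probability at least $1/16$.

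Let $\rho=c_0r/3$, and let $\varphi$ be smooth, equal to one near zero, and zero on $[1,\infty)$. Define
$$F(\beta)=c\rho^\gamma\sum_{j=1}^M\omega_j\,\varphi(\|\beta-\beta_j\|^2/\rho^2).$$
The supports are separated by at least $\rho$, so $\|F\|_\gamma\le1$ for a constant $c$ that does not depend on $p$ or $M$. At $\beta_j$, we have $F=c\rho^\gamma\omega_j$ and $\psi_F=0$. Guessing $\omega_J$ by the sign of $\widehat\theta$ proves the claim. ∎

### S4. Proof of Theorem 4

We need a selection rule with no logarithmic loss.

**Proposition S1.** *There is a randomized rule $\widehat S(V)$ such that, for $V\sim N(x,I)$ and every $x\in\Gamma$,*
$$E\|x_{\widehat S^c}\|^2\le CT,\qquad E|\widehat S|\le CT^2.$$

The proof uses two published results. Let $W,W'$ be independent $N(0,I)$ vectors, and write $\mathsf Tf(w)=Ef\{(w+W')/\sqrt2\}$ and $\mathsf G(A)=\exp E\log A$. Reverse hypercontractivity (Borell (1982)) gives, for positive $f$,

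$$\mathsf G\{\mathsf Tf(W)\}\ge\{Ef(W)^{1/2}\}^2,\qquad E\{1/\mathsf Tf(W)\}\le1/\mathsf G\{f(W)\}.\tag{S.4}$$

Second, the law of a Brownian motion plus a bounded adapted drift $d$ has Kullback–Leibler divergence at most $\frac12E\int d^2$ from Wiener measure (see Lehec (2013)). The use of a controlled observation process below is in the spirit of stochastic localization (Eldan (2013)).

For a finite measure $\nu$, let $\ell_\nu(z)=\int\exp(\langle v,z\rangle-\|v\|^2/2)\,d\nu(v)$.

**Lemma S3.** *Let $\mathcal V\subset[0,\infty)^p$ be finite, and suppose that $Ee^{3\langle v,v'\rangle}\ge M$ for independent draws from every law on $\mathcal V$. There is a law $\nu$ on $\mathcal V$ with the following property. If $v\in\mathcal V$, and $A\ge0$ is a bounded random vector with $\mathsf G(A_j)\ge9v_j$ for all $j$, then $E\log\ell_\nu(W+A)\ge\log M$, whatever the dependence between $A$ and $W$.*

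*Proof.* For a multi-index $J$, let $d\nu_J=v^Jd\nu$, with total mass $|\nu_J|$. Then $\ell_\nu(W+A)=\sum_JA^J\ell_{\nu_J}(W)/J!$. The geometric mean $\mathsf G$ is multiplicative and superadditive, so

$$\mathsf G\{\ell_\nu(W+A)\}\ge U_\nu(v):=\sum_J\frac{(9v)^J}{J!}\,\mathsf G\{\ell_{\nu_J}(W)\}.$$

We have $\ell_{\nu_J}=\mathsf Tf$, where $f$ is defined like $\ell_{\nu_J}$ after dilating $\nu_J$ by $\sqrt2$. Here $Ef=|\nu_J|$ and $Ef^2=D_J:=\iint e^{2\langle v,v'\rangle}d\nu_J\,d\nu_J$. Hölder's inequality gives $(Ef)^3\le(Ef^{1/2})^2Ef^2$. By (S.4), $\mathsf G\{\ell_{\nu_J}(W)\}\ge|\nu_J|^3/D_J$. Omitting zero terms and using the Cauchy–Schwarz inequality,

$$\int U_\nu\,d\nu\ge\sum_J\frac{9^{|J|}|\nu_J|^4}{J!\,D_J}\ge\frac{\big(\sum_J3^{|J|}|\nu_J|^2/J!\big)^2}{\sum_JD_J/J!}=\iint e^{3\langle v,v'\rangle}d\nu\,d\nu\ge M .$$

The map $\nu\mapsto U_\nu(v)$ is concave and upper semicontinuous on a simplex. The minimax theorem gives $\max_\nu\min_vU_\nu(v)=\min_\pi\max_\nu\int U_\nu\,d\pi\ge M$. ∎

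**Lemma S4.** *Let $x$ have a finitely supported law on $\Gamma$, and let $V\sim N(x,I)$ given $x$. For any ordering of the coordinates, there are events $E_j\in\sigma(V_1,\dots,V_j)$ such that, for a universal constant $C_0$,*
$$P(E_j)\le C_0T\,Ex_j^2,\qquad E\sum_jx_j^21_{E_j}\ge\tfrac14E\|x\|^2-C_0T .$$

*Proof.* *Step 1: a nearly Gaussian vector.* Let $a_j=|x_j|/\sqrt2$. On an auxiliary space, let $Y_j(s)=\sigma_ja_js+B_j(s)$ for $0\le s\le1$, with independent random signs $\sigma_j$ and Brownian motions $B_j$. Observe these paths one after another. Let $\mu_j(s)$ be the posterior mean of $a_j^2$ at time $s$ of the $j$th path.

For $\lambda>0$, put $h_j=\lambda/(\lambda+\mu_j)$. Using further independent Brownian motions $B_j'$, define

$$\xi_j=\int_0^1h_j\operatorname{sgn}(Y_j)\,dY_j+\int_0^1(1-h_j^2)^{1/2}\,dB_j' .$$

In the filtration that also reveals $a$, but not the signs, $Y_j$ has drift $a_j\tanh(a_jY_j)$. Let $d_j=a_j\tanh(a_j|Y_j|)$. By Lévy's characterization, $\xi=W+A$, where $W\sim N(0,I)$ given $a$ and $A_j=\int_0^1h_jd_j\,ds$.

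In the observed filtration, the process defining $\xi_j$ has drift $h_jE(d_j\mid\text{past})\le h_j\mu_j|Y_j|\le\lambda|Y_j|$. Its expected square is at most $\lambda E(|Y_j|d_j)=\lambda sEa_j^2$. Concatenating the $p$ processes and applying the entropy bound gives

$$\mathrm{KL}\{\xi\,\|\,N(0,I)\}\le\lambda E\|a\|^2/4.\tag{S.5}$$

*Step 2: coordinates with a small posterior mean.* Let
$$f_j=E\Big\{\int_0^1\mu_j\,ds\ \Big|\ Y_1(1),\dots,Y_j(1)\Big\}.$$
This function is even in each argument, and $Ef_j=Ea_j^2$. Since the endpoints are sufficient, it is unchanged by also conditioning on $a$.

We have $d_j\ge\frac12a_j\min(a_j,1)\min(|Y_j|,1)$. Moreover, $|Y_j(s)|$ is stochastically larger than $|B_j(s)|$. Jensen's inequality therefore gives

$$E(\log A_j\mid a)\ge\log\{a_j\min(a_j,1)\}-C-E\{\log(1+f_j/\lambda)\mid a\}.$$

Let $\mathcal I(a)$ be the set of $j$ for which the last expectation is at most $\log4$. On this set, the conditional geometric mean of $A_j$ is at least $9c_0a_j\min(a_j,1)$, for a small universal $c_0$.

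Restrict $a$ to $\mathcal I\cap\{a_j\le1\}$ or to $\mathcal I\cap\{a_j>1\}$, whichever gives the larger norm. Call the result $a^\circ$, and call this choice its type. Put $v_j=c_0a_j^\circ\min(a_j^\circ,1)$, $c=3c_0^2\le1$ and $l=\lfloor c\|a^\circ\|^2/T\rfloor$.

The bounds $\cosh z\le e^{z^2/2}$ and $\cosh z\le e^{|z|}$ show that two vectors of the same type satisfy
$$e^{3\langle v,v'\rangle}\ge\prod_j\cosh(ca_j^\circ a_j^{\circ\prime}).$$
For $l\ge1$, use $\cosh z\ge\cosh^l(z/l)$, Jensen's inequality, and (S.2) applied to $(c/l)^{1/2}a^\circ$. The vectors $v$ with a given type and a given $l$ then satisfy Lemma S3 with $M=2^l$. This is also true, trivially, for $l=0$.

Add the resulting laws with weights $2^{-l/2}/8$ to obtain a measure $\nu$ of mass at most one. The variational formula for the divergence gives

$$\tfrac12(\log2)\,El-\log8\le E\log\ell_\nu(\xi)\le\mathrm{KL}\{\xi\,\|\,N(0,I)\}.$$

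Since $\|a_{\mathcal I}\|^2\le2T(l+1)/c$, (S.5) yields $E\|a_{\mathcal I}\|^2\le C_0T(1+\lambda E\|a\|^2)$. With $\lambda=1/(2C_0T)$,

$$E\|a_{\mathcal I^c}\|^2\ge\tfrac14E\|x\|^2-C_0T.\tag{S.6}$$

*Step 3: the events.* Let $g_j=1+\mathsf Tf_j(V)/\lambda$ and $E_j=\{g_j>2\}$. Since $(V+W')/\sqrt2\sim N(x/\sqrt2,I)$ given $x$, Markov's inequality gives $P(E_j)\le Ea_j^2/\lambda=C_0T\,Ex_j^2$.

For $j\notin\mathcal I(a)$, apply the second inequality in (S.4) to $w\mapsto1+f_j(x/\sqrt2+w)/\lambda$. It gives $E(1/g_j\mid x)\le1/4$, and hence $P(E_j\mid x)\ge1/2$. Now use (S.6). ∎

*Proof of Proposition S1.* Fix a finitely supported prior on $\Gamma$, and observe $V(t)=tx+B(t)$. Let $\mu_j(t)$ be the posterior mean of $x_j^2$. Now set $\lambda=1/(8C_0T)$, and define

$$\phi_l(z)=\min\{1,z/(2^l\lambda)\},\qquad G_l(t)=\sum_jE\phi_l\{\mu_j(t)\},\qquad l\ge0.$$

Each $\phi_l\{\mu_j(t)\}$ is a supermartingale. Thus $G_l$ is nonincreasing, and $G_l\le G_0\le p$.

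Fix $t$ and $\delta\le1$, and condition on the data up to time $t$. Let $l_j$ be the least $l\ge0$ with $\mu_j(t)\le2^l\lambda$. Put $\delta_j=2^{-l_j}\delta$ and $z_j=\mu_j(t)/(2^{l_j}\lambda)$, so that $z_j\ge\phi_0\{\mu_j(t)\}/2$.

The standardized increments of $V_j$ over $[t,t+\delta_j]$ form an $N(x',I)$ vector. Here $x_j'=\delta_j^{1/2}x_j$, so $x'\in\Gamma$ and $E_tx_j'^2=\delta\lambda z_j$. Apply Lemma S4, ordering the coordinates by increasing $\delta_j$. Then $E_j$ is determined by time $t+\delta_j$.

Bound $\phi_{l_j}$ by one on $E_j$, and by its linear part elsewhere. This gives

$$z_j-E_t\phi_{l_j}\{\mu_j(t+\delta_j)\}\ge\frac{E_t(x_j'^21_{E_j})}{\delta\lambda}-P_t(E_j).$$

The right-hand sides sum to at least $\sum_jz_j/8-8C_0^2T^2/\delta$. The corresponding decrements for $l\ne l_j$ are nonnegative. Therefore

$$\sum_{l\ge0}\{G_l(t)-G_l(t+2^{-l}\delta)\}\ge G_0(t)/16-8C_0^2T^2/\delta .$$

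Integrate over $t\in[s,2s]$, where $s\le1$. By monotonicity, the left-hand side integrates to at most $2\delta G_0(s)$. Taking $\delta=s/128$ gives

$$G_0(2s)\le G_0(s)/4+CT^2/s .$$

Iterating over $s=1/2,1/4,\dots$ yields $G_0(1)\le CT^2$.

For the loss $\lambda|S|+\|x_{S^c}\|^2$, the rule $S=\{j:\mu_j(1)>\lambda\}$ has Bayes risk $\lambda G_0(1)\le CT$. By the minimax theorem, each finite subset of $\Gamma$ has a randomized rule with maximal risk at most $CT$. The action space is finite, so the randomized rules form a weak-* compact set on which each risk is continuous. Hence one rule works on all of $\Gamma$. ∎

*Proof of Theorem 4.* Use half of fold $0$ for Lemma S1. From the remaining $n'$ observations, form

$$U=(n')^{-1/2}\sum_i\operatorname{sgn}(Y_i)\Sigma^{-1/2}X_i+W',$$

where $W'$ is independent standard Gaussian noise. Let $u$ be the unit vector along $\Sigma^{1/2}\beta^*$, chosen arbitrarily if $\beta^*=0$. Let $A=u^T(U-W')$.

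The components of $\Sigma^{-1/2}X_i$ orthogonal to $u$ are independent of $(u^T\Sigma^{-1/2}X_i,Y_i)$. Hence $U\sim N(Au,2I-uu^T)$ given $A$. In both models, $\operatorname{Var}A\le1$ and $EA=\alpha(n')^{1/2}\|\Sigma^{1/2}\beta^*\|$ for some $\alpha\in[c,C]$.

On the event $|A-EA|\le z$, the conditional density of $U$ is at most $\sqrt2e^{z^2/2}$ times the density of $N\{\alpha(n')^{1/2}\Sigma^{1/2}\beta^*,2I\}$. Uniform $O_p$ bounds under this Gaussian law therefore also hold under the law of $U$.

For a small constant $c_1$, add independent $N(0,I-2c_1^2\Sigma^{-1})$ noise to $c_1\Sigma^{-1/2}U$. Under the Gaussian law, the result is $N(x,I)$ with $x=c_1\alpha(n')^{1/2}\beta^*\in\Gamma$. Proposition S1 gives

$$\|\beta^*_{\widehat S^c}\|^2+n^{-1}|\widehat S|^{1/2}=O_p(\tau_n+n^{-1}).$$

If $\tau_n=O(n^{-1/2})$, then $|\widehat S|=O_p(n)$, and Theorem 1 yields the stated remainder.

This proves that (ii) implies (i). Theorem 3(b) shows that (i) implies (iii), and Theorem 3(a) shows that (iii) implies (ii). The last assertion follows from the same upper and lower bounds, because $\mathbb P_n\psi_F=O_p(n^{-1/2})$. ∎

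## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225–234.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. *arXiv:1912.12213*.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106**, 594–607.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. *arXiv:2604.01470*.

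Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures Algorithms* **38**, 68–99.

Ibragimov, I. A., Nemirovski, A. S. and Khasminskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31**, 391–406.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Ann. Statist.* **46**, 2593–2622.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. *arXiv:2507.16734*.

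Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:2310.16129*.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* **57**, 351–386.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. *arXiv:2304.09398*.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49**, 885–899.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, 85–277. Springer.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389–427.

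Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**, 1166–1202.

Wang, Y., Zeng, D., Wang, Y. and Tong, X. (2024). One-step regularized estimator for high-dimensional regression models. *Statistica Sinica* **34**, 2089–2113.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76**, 217–242.
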